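\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm,pifont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\text{\ding{172}}}
\newcommand{\two}{\text{\ding{173}}}
\newcommand{\three}{\text{\ding{174}}}

\title{A short proof of the upper bounds for the expected squared
$q$-norm of a vector uniformly distributed on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two inequalities of Gorbunov, Vorontsova and Gasnikov for the $q$-norm of a
uniform random unit vector in $\RR^n$ are derived from coordinate symmetry, the
divergence theorem and Jensen's inequality. The proof covers all
$2\leqslant q\leqslant\infty$ and $n\geqslant3$, and gives smaller constants.

Bibliography: 10 titles.
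\end{abstract}

\section{Introduction}

Throughout, $e=(e_1,\ldots,e_n)$ is drawn from the uniform probability measure
on $S=\{x\in\RR^n:\|x\|_2=1\}$. Gorbunov, Vorontsova and
Gasnikov~\cite[Theorem~1]{GVG} showed that, for $n\geqslant8$,
$2\leqslant q\leqslant\infty$ and $s\in\RR^n$,
\begin{align}
\E[\|e\|_q^2]&\leqslant\min\{q-1,\,16\ln n-8\}\,n^{\frac2q-1},\label{old1}\\
\E[\langle s,e\rangle^2\|e\|_q^2]&\leqslant
\sqrt3\,\|s\|_2^2\min\{2q-1,\,32\ln n-8\}\,n^{\frac2q-2}.\label{old2}
\end{align}
These inequalities govern how the convergence rates of random direction methods
depend on the dimension. A version of them is the main technical lemma
of~\cite{GDG}.

Earlier bounds of this type are traced in~\cite{GVG} to the papers
\cite{GLUF,Shamir,DJWW} of 2014--2015. In particular, Shamir~\cite{Shamir}
handles $q=\infty$ by Gaussian tail estimates. The 2018 proof in~\cite{GVG}
expresses $\E[|e_1|^q]$ through gamma functions and bounds the result by a
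monotonicity argument involving the digamma function. It then obtains
\eqref{old2} from two fourth-moment estimates and the Cauchy--Schwarz
inequality. The recent work~\cite{JEA} allows nonlinear Lipschitz functions in
place of $\langle s,e\rangle$ and has different constants. It also separates
the two factors by Cauchy--Schwarz, and then uses concentration of measure and
estimates for beta distributions. We have not found a proof of the full
statement \eqref{old1}--\eqref{old2} in the literature simpler than that
of~\cite{GVG}.

The proof below removes both long parts of that argument. The left-hand side of
\eqref{old2} is \emph{exactly} $\|s\|_2^2/n$ times that of \eqref{old1}, so only
one quantity needs estimating. The moment $\E[|e_1|^q]$ is never computed,
because one integration by parts bounds it in terms of a smaller power of
itself. No special functions, Gaussian vectors, fourth-moment estimates or tail
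bounds are needed.

Two steps are retained from~\cite{GVG}: the reduction to one coordinate by
Jensen's inequality, and the comparison of a large $q$ with an exponent of order
$\ln n$. The other devices are also known, and our contribution is their use in
this problem. The symmetry argument is standard; Berahas, Cao and
Scheinberg~\cite[Section~4.4.6]{BCS} apply it to the matrix
$\E[\|u\|^kuu^\top]$ of a random direction~$u$. Finding spherical moments by
the divergence theorem is classical (see~\cite{Baker}). Bounding a moment by a
power of itself after integration by parts is familiar from proofs of Gaussian
Khintchine inequalities (see~\cite{vH}).

The outcome is Theorem~\ref{main}, which contains \eqref{old1} and \eqref{old2}.

\section{Statement of the problem and formulation of the result}

Fix a nonrandom vector $s\in\RR^n$. We write
$\|x\|_q=(\sum_k|x_k|^q)^{1/q}$ and $\|x\|_\infty=\max_k|x_k|$, and put
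$2/q=0$ when $q=\infty$.

The task is to bound the means of $\|e\|_q^2$ and of
$\langle s,e\rangle^2\|e\|_q^2$. The second mean is a quadratic form in $s$,
and the symmetries of the $q$-norm determine this form up to a factor.

\begin{lemma}\label{sym}
For all $n\geqslant1$, $2\leqslant q\leqslant\infty$ and $s\in\RR^n$,
\[
\E[\langle s,e\rangle^2\|e\|_q^2]=\frac{\|s\|_2^2}{n}\,\E[\|e\|_q^2].
\]
\end{lemma}

\begin{proof}
The left-hand side is $\sum_{i,j}a_{ij}s_is_j$, where
$a_{ij}=\E[e_ie_j\|e\|_q^2]$. Sign changes and permutations of the coordinates
preserve both the $q$-norm and the law of $e$. Changing the sign of $e_i$ shows
that $a_{ij}=0$ for $i\ne j$. Permutations show that the $a_{ii}$ are all equal.
Their sum is $\E[\|e\|_q^2]$, because $\sum_ie_i^2=1$.
\end{proof}

\begin{theorem}\label{main}
If $n\geqslant3$, $2\leqslant q\leqslant\infty$ and $s\in\RR^n$, then a uniform
random vector $e\in S$ satisfies
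\begin{align}
\E[\|e\|_q^2]&\leqslant\min\{q-1,\,6\ln n-3\}\,n^{\frac2q-1},\label{new1}\\
\E[\langle s,e\rangle^2\|e\|_q^2]&\leqslant
\|s\|_2^2\min\{q-1,\,6\ln n-3\}\,n^{\frac2q-2}.\label{new2}
\end{align}
In particular, \eqref{old1} and \eqref{old2} hold.
\end{theorem}

\begin{proof}
First let $q<\infty$, and put $m=\E[|e_1|^q]>0$. The vector field
$(x_1|x_1|^{q-2},0,\ldots,0)$ is continuously differentiable, with divergence
$(q-1)|x_1|^{q-2}$ (for $q=2$, read $|x_1|^0=1$). Its outward normal component
at $x\in S$ is $|x_1|^q$. Writing $|S|$ for the area of $S$, we get
\[
m\overset{\one}{=}\frac{q-1}{|S|}\int_{\|x\|_2\leqslant1}|x_1|^{q-2}\,dx
\overset{\two}{=}\frac{q-1}{n+q-2}\,\E[|e_1|^{q-2}]
\overset{\three}{\leqslant}\frac{q-1}{n}\,m^{1-\frac2q}.
\]
Here $\one$ is the divergence theorem. In $\two$ we integrate out the radius,
which contributes $\int_0^1\rho^{q-2}\rho^{n-1}\,d\rho=1/(n+q-2)$. Step $\three$
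uses $q\geqslant2$ and Jensen's inequality for the concave function
$t^{1-2/q}$. Thus $m^{2/q}\leqslant(q-1)/n$, and Jensen's inequality for the
concave function $t^{2/q}$ gives
\begin{equation}\label{finite}
\E[\|e\|_q^2]\leqslant\bigl(\E[\|e\|_q^q]\bigr)^{\frac2q}=(nm)^{\frac2q}
\leqslant(q-1)\,n^{\frac2q-1},\qquad 2\leqslant q<\infty.
\end{equation}

Now put $r=2\ln n$, so that $r\geqslant2$ and $n^{2/r}=\exp(1)<3$. For
$q\leqslant r$ the minimum in \eqref{new1} equals $q-1$, and \eqref{finite}
suffices. For $r<q\leqslant\infty$ we have $\|e\|_q\leqslant\|e\|_r$: the vector
$y=e/\|e\|_r$ satisfies $\|y\|_\infty\leqslant1$, and hence also
$\sum_k|y_k|^q\leqslant\sum_k|y_k|^r=1$ for finite $q$. Applying \eqref{finite}
with the exponent $r$, we obtain
\[
\E[\|e\|_q^2]\leqslant(r-1)\,n^{\frac2r-1}\leqslant\frac{6\ln n-3}{n}
\leqslant(6\ln n-3)\,n^{\frac2q-1}.
\]
Together with \eqref{finite}, this proves \eqref{new1}. Lemma~\ref{sym} turns
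\eqref{new1} into \eqref{new2}. Finally, \eqref{old1} and \eqref{old2} follow
from $q-1\leqslant2q-1$ and $6\ln n-3\leqslant16\ln n-8\leqslant32\ln n-8$.
\end{proof}

\section{Remarks on the computational experiments}

This section is not needed for the proof. The accuracy of \eqref{old1} and
\eqref{old2} at $q=\infty$ is tested in~\cite{GVG} by two Monte Carlo
experiments. By Lemma~\ref{sym}, when $\|s\|_2=1$ both experiments estimate the
same number,
\[
C_n=n\,\E[\|e\|_\infty^2]=n^2\,\E[\langle s,e\rangle^2\|e\|_\infty^2].
\]

The logarithmic growth observed there can be confirmed by the usual lower bound
for Gaussian maxima. Let $\xi$ be a standard Gaussian vector in $\RR^n$. Its
direction is uniform on $S$ and independent of its length, and
$\E[\|\xi\|_2^2]=n$. Therefore $C_n=\E[\|\xi\|_\infty^2]$. Fix $0<a<2$ and put
$t=\sqrt{a\ln n}$. As $n\to\infty$,
\[
p_n:=\PP\{|\xi_1|>t\}\geqslant\frac{1}{\sqrt{2\pi}}
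\exp\Bigl(-\frac{(t+1)^2}{2}\Bigr)=n^{-\frac a2+o(1)}.
\]
Hence $np_n\to\infty$ and
$C_n\geqslant t^2\bigl(1-(1-p_n)^n\bigr)=(a-o(1))\ln n$. Since $a<2$ was
arbitrary,
\[
(2-o(1))\ln n\leqslant C_n\leqslant6\ln n-3.
\]
So at $q=\infty$ the bounds of Theorem~\ref{main} exceed the true values by a
factor of at most $3+o(1)$ as $n\to\infty$. At $q=2$ both bounds are equalities.

\end{document}
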